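# One Token Is Enough: Why Transformers Cannot Represent Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature attribution methods commonly describe a model's output as a sum of token scores. Leemann et al. (2024) proved that a transformer without positional embeddings is never such a sum, unless only the first token is scored. We give a five-sentence proof of their theorem for any number of layers and heads, covering encoders and decoders at once. We copy the forward pass on a single token to every position and check that the copy satisfies the equations of the network. The underlying fact, that normalized attention cannot detect repetition, is known. Earlier arguments establish it by carrying an invariant through the layers. Ours needs no such invariant and computes no attention weight. It applies unchanged to equilibrium models, which have no layers to induct on.

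## 1 Introduction

Transformers (Vaswani et al., 2017) underlie most current language models, and their decisions are often explained by assigning a score to each input token. Methods such as LIME (Ribeiro et al., 2016) and SHAP (Lundberg & Lee, 2017) obtain these scores from an additive surrogate. Whether a transformer can be additive at all is therefore a basic question for explainable AI.

Leemann et al. (2024) answer it in the negative by considering inputs that repeat one token. They calculate the queries, keys and softmax weights of one head, and then extend the calculation to several heads. To reach deep networks, they use a lemma with a two-part invariant, argue it separately for encoders and decoders, and apply it inductively. Related work on expressivity contains a shorter argument, which drops the calculation but keeps the passage through the layers (Table 1).

In this work, we remove that step as well. A transformer is a system of equations that determines its hidden states, so it suffices to exhibit one solution. For a repeated token, the forward pass on that token alone supplies the solution.

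| Step | Leemann et al. | Shortest earlier argument | This work |
|---|---|---|---|
| Compute queries, keys and softmax | yes | no | no |
| Treat heads and masks separately | yes | no | no |
| Carry an invariant through the layers | yes | yes | no |
| Track that the common state is the same for all lengths | yes | yes | no |
| Use that attention weights sum to one | yes | yes | yes |

**Table 1: Steps needed to prove the theorem.** The middle column is the argument of Luo et al. (2022) and Furuya et al. (2026), adapted to compare different lengths.

Our contributions are as follows:

1. We prove the theorem at full strength by a single substitution, using no auxiliary lemma (Section 4.1).
2. We show that the theorem is equivalent to the identity we verify, and that it fails without the one property of attention we use (Section 4.2).
3. We show that the proof does not depend on the order of the layers (Section 4.3).

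## 2 Related Work

**Additive surrogates.** The theorem we reprove is Proposition 4.1 together with Corollary 4.3 of Leemann et al. (2024). It motivates their surrogate model SLALOM. We keep their repeated-token inputs and their final comparison of two consecutive lengths.

**Transformers on repeated tokens.** The insensitivity to repetition predates that theorem. Pérez et al. (2019, Proposition 3.1) show that a transformer without positional encodings depends on its encoder input only through the proportions of the symbols. Bhattamishra et al. (2020, Section 7.1) observe that a causally masked model gives the same output at every step of a unary input. Barbero et al. (2024) discuss the consequences for counting.

The shortest arguments we know are those of Luo et al. (2022, proof of Theorem 2) and Furuya et al. (2026, Appendix A). They note that normalized attention and tokenwise maps each send identical rows to identical rows, and then compose the layers. Both work at a fixed length. To obtain the theorem on additive models, one also tracks that the common row does not depend on the length. The observation that only the row sums matter comes from this line of work.

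**Lifting solutions.** Copying a computation from a small network to a larger one is a classical device. It appears in distributed computing (Angluin, 1980; Boldi & Vigna, 2002) and in the study of synchrony in coupled systems (Stewart et al., 2003). Velarde et al. (2024) use the associated graph fibrations to analyze graph neural networks. We apply the device in its most elementary case, where the small network has one node. No result from these works is needed below.

## 3 Preliminaries

### 3.1 Sequences and additive models

Fix a vocabulary $\mathcal V$ and a context length $C\ge 2$. An input is any sequence $\mathbf t=[t_1,\dots,t_m]$ over $\mathcal V$ with $1\le m\le C$. We write $\tau^m$ for $m$ repetitions of the token $\tau$. A real-valued model $F$ is *additive*, with offset $b\in\mathbb R$ and weights $w_1,\dots,w_C:\mathcal V\to\mathbb R$, if

$$F(\mathbf t)=b+\sum_{i=1}^{m} w_i(t_i)\quad\text{for every input }\mathbf t. \tag{1}$$

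It is *linear* if all the maps $w_i$ coincide.

### 3.2 The transformer as a system of equations

We use the architecture of Leemann et al. (2024), which has no positional embeddings. For positions $i=1,\dots,m$, layers $l=1,\dots,L$ and heads $k=1,\dots,H$, the *forward pass* on $\mathbf t$ is the family of vectors defined by

$$\mathbf h_i^{(0)}=\mathbf e(t_i), \tag{2}$$

$$\mathbf s_i^{(l,k)}=\sum_{j=1}^{m} a_{ij}^{(l,k)}\;\mathbf v^{(l,k)}\big(\mathbf h_j^{(l-1)}\big), \tag{3}$$

$$\mathbf h_i^{(l)}=\mathrm{ffn}_l\Big(\mathbf h_i^{(l-1)}+\sum_{k=1}^{H}P^{(l,k)}\big(\mathbf s_i^{(l,k)}\big)\Big). \tag{4}$$

The embedding $\mathbf e$, value maps $\mathbf v^{(l,k)}$, projections $P^{(l,k)}$ and feed-forward maps $\mathrm{ffn}_l$ are shared by all positions and lengths. They may otherwise be arbitrary. The attention weights $a_{ij}^{(l,k)}$ are functions of the states in layer $l-1$. Each row is a softmax, so whatever those states are,

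$$\sum_{j=1}^{m}a_{ij}^{(l,k)}=1. \tag{5}$$

Equations (2)–(4) are a recursive definition, so a family of vectors that satisfies them is the forward pass. A classification head $\mathrm{cls}$ maps the final state at a position $r$ to two logits. The output is their difference, the log odds $F(\mathbf t)=\Delta\big(\mathrm{cls}(\mathbf h_r^{(L)})\big)$.

### 3.3 Encoders and decoders

An encoder takes the softmax over all positions and reads the output at $r=1$. A decoder takes it over $j\le i$, sets the other weights to zero, and reads the output at $r=m$. Both satisfy (5), and we will not need to distinguish them.

## 4 Analysis

### 4.1 Transformers are not additive, at any depth

Only equation (3) connects different positions. If all positions hold the same vectors, that equation averages copies of one value and returns it. The number of positions then disappears from the system.

**Theorem 4.1 (Leemann et al., 2024).** *Let $b\in\mathbb R$ and $w_1,\dots,w_C:\mathcal V\to\mathbb R$, with $w_n(\tau)\ne0$ for some $\tau\in\mathcal V$ and some $2\le n\le C$. Then no encoder or decoder transformer, with any number of layers and heads, satisfies (1).*

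*Proof.* Run the transformer on $[\tau]$ and copy each resulting vector to all positions of $\tau^m$, for any $1\le m\le C$. At every position, (2) and (4) are then the equations of the one-token run. So is (3), because all values in the sum are the same vector $\mathbf v$, and $\sum_j a_{ij}\mathbf v=\mathbf v$ by (5). The copy is therefore the forward pass on $\tau^m$, and hence

$$F(\tau^m)=F([\tau]). \tag{6}$$

Equation (1) would now give $w_n(\tau)=F(\tau^n)-F(\tau^{n-1})=0$, a contradiction. $\square$

The copy is by construction the same at every position and for every length, so neither property has to be proved. The other forms of the result stated by Leemann et al. follow by reading the theorem contrapositively.

**Corollary 4.2.** *An additive transformer has the form $F(\mathbf t)=b+w_1(t_1)$. A linear transformer is constant.*

### 4.2 Neither the identity nor the normalization can be avoided

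One might hope for a shorter proof that bypasses (6), or one that does not use (5). The next statement rules out both.

**Proposition 4.3 (Both ingredients are necessary).**

*(a) The statement of Theorem 4.1 implies (6) for every transformer, every token $\tau$ and every $1\le m\le C$.*

*(b) If (5) is dropped, a single layer with a single head represents every linear model.*

For (a), the idea is that a transformer whose tokens all share one embedding depends only on the input length, and every such function is additive. For (b), unit attention weights compute a sum. Appendix A.1 gives the details.

Thus every proof of the full theorem establishes (6) and uses the normalization. Ours obtains (6) from the normalization by one substitution.

### 4.3 The proof does not use the order of the layers

We used that equations (2)–(4) have only one solution. For a layered network, this is just the recursion that defines $F$, which the statement of the theorem already presupposes. It is natural to ask whether the inductive argument has merely been moved into this fact. We can test this on models whose equations are circular.

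Following Bai et al. (2019), consider states $\mathbf z=(\mathbf z_1,\dots,\mathbf z_m)$ defined implicitly by

$$\mathbf z_i=G\big(\mathbf e(t_i),\mathbf z_i,\mathbf s_i^{(1)},\dots,\mathbf s_i^{(H)}\big),\qquad \mathbf s_i^{(k)}=\sum_{j=1}^m a_{ij}^{(k)}(\mathbf z)\,\mathbf v^{(k)}(\mathbf z_j). \tag{7}$$

Here $G$ and $\mathbf v^{(k)}$ are arbitrary maps shared by all positions and lengths, and each row of weights sums to one for every $\mathbf z$. The output is $F(\mathbf t)=\Delta(\mathrm{cls}(\mathbf z_r))$.

**Proposition 4.4 (Equilibrium transformers are not additive).** *If (7) has exactly one solution for each input, then (6) and the conclusion of Theorem 4.1 hold for $F$.*

The proof is the same substitution (Appendix A.2). In this setting there is no first layer from which to propagate an invariant. Unrolling (7) into layers does not help in general, since the iteration may diverge. The substitution therefore needs strictly less than the layer-by-layer argument does.

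**Practical considerations.** The proof allows any weights that satisfy (5). It thus covers sliding windows, as well as rotary or relative encodings that act only on the attention scores. Layer normalization can be absorbed into the weights, value maps and feed-forward maps.

Like the original theorem, ours assumes exact arithmetic, excludes positional embeddings added to the input, and treats `[CLS]` as an ordinary token. If a distinguished token must be prepended to every input, $\tau^m$ is no longer admissible, and we make no claim.

## 5 Discussion and Conclusion

We proved that transformers cannot represent additive models by checking that the forward pass on one token, copied to every position, solves the equations of the network. The argument treats all depths, heads and masks together.

The theorem and the role of normalization are due to earlier work, and our contribution is the form of the proof. Compared with the original proof, we remove the softmax calculation, the case distinctions and the inductive lemma. Compared with the shortest earlier argument, which is already brief, the saving is smaller: we remove the invariant and its propagation across layers and lengths. Proposition 4.3 shows that the remaining use of normalization cannot be removed.

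### Broader Impact Statement

This is a theoretical note about exact representation across input lengths. It does not determine how useful an additive explanation is near a particular input.

## A Proofs

The proof of Theorem 4.1 in the main text is complete and uses nothing from this appendix.

### A.1 Proof of Proposition 4.3

(a) Given a transformer $F$ and a token $\tau$, replace the embedding of every token by $\mathbf e(\tau)$. The resulting transformer $F'$ satisfies $F'(\mathbf t)=F(\tau^m)$ for every input of length $m$. By telescoping, $F'$ is additive with $b=0$ and constant weight maps

$$w_1\equiv F([\tau]),\qquad w_n\equiv F(\tau^n)-F(\tau^{n-1})\quad(2\le n\le C).$$

Theorem 4.1 applied to $F'$ forces $w_n\equiv0$ for all $n\ge2$, which is (6).

(b) Let $b\in\mathbb R$ and $w:\mathcal V\to\mathbb R$. Take states in $\mathbb R^2$ and set

$$\mathbf e(\tau)=(w(\tau),0),\quad \mathbf v(x_1,x_2)=x_1,\quad P(s)=(0,s),\quad \mathrm{ffn}=\mathrm{id}.$$

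Give weight $1$ to every unmasked position. In both the encoder and the decoder, position $r$ sees the whole input, so

$$\mathbf h_r^{(1)}=\Big(w(t_r),\ \sum_{j=1}^m w(t_j)\Big).$$

Choosing $\mathrm{cls}$ with $\Delta(\mathrm{cls}(x_1,x_2))=b+x_2$ gives $F(\mathbf t)=b+\sum_j w(t_j)$. $\square$

### A.2 Proof of Proposition 4.4

Let $\mathbf x$ be the solution of (7) for the input $[\tau]$. The only weight of each head is $1$, so

$$\mathbf x=G\big(\mathbf e(\tau),\mathbf x,\mathbf v^{(1)}(\mathbf x),\dots,\mathbf v^{(H)}(\mathbf x)\big).$$

For the input $\tau^m$, set $\mathbf z_i=\mathbf x$ for all $i$. The rows sum to one, so $\mathbf s_i^{(k)}=\mathbf v^{(k)}(\mathbf x)$, and (7) reduces at every position to the displayed equation. By uniqueness, $\mathbf z$ is the solution for $\tau^m$. This gives (6), and an additive $F$ then has $w_n(\tau)=F(\tau^n)-F(\tau^{n-1})=0$ for all $\tau$ and $2\le n\le C$. $\square$

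The hypothesis does not imply that unrolling converges. For example, the scalar system $z_i=e(t_i)-\frac2m\sum_j z_j$ has the unique solution $z_i=e(t_i)-\frac{2}{3m}\sum_j e(t_j)$. For one token, however, the iteration $z\mapsto e(\tau)-2z$ diverges from every starting point other than $e(\tau)/3$.
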